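\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\la{\langle}
\def\ra{\rangle}
\def\eps{\varepsilon}
\def\Opt{\mathrm{Opt}}
\def\tr{\operatorname{tr}}
\def\dist{\operatorname{dist}}
\def\xref{x^{\mathrm{ref}}}

\title{Convex Minimization with a Noisy Inexact Oracle:\\
The Exponent $2/3$ for Bounded Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cutting plane methods keep their $\widetilde O(n)$ oracle complexity when
subgradients are replaced by $\delta$-subgradients. We ask what happens if
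the $\delta$-subgradient is observed with zero-mean noise of norm at most
$\sigma$. Let the objective be convex and Lipschitz on $\R^n$ with a minimizer
of norm at most $R$, let $\eps$ be the target accuracy, and put
$\rho=\max\{1,\sigma R/\eps\}$. If $\delta$ is at most a small constant times
$\eps$, in particular if $\delta=0$, we give a randomized method that makes
$\widetilde O((n+\rho^2)\rho^{2/3})$ oracle calls. The Lipschitz constant enters
only through logarithms. The best earlier bound of this kind known to us is
$\widetilde O(n\rho^2)$. We also prove the lower bound
$\widetilde\Omega(n\rho^{2/3})$ for all randomized methods. It holds when
$\delta$ is a fixed fraction of $\eps$, the oracle may choose
$\delta$-subgradients adaptively, the Lipschitz constant is at least $2n\eps/R$,
and $\rho^2$ lies between a multiple of $\log n$ and $n$. In this regime the two
bounds match up to logarithmic factors.
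\end{abstract}

\section{Introduction}

Gladin, Gasnikov and Dvurechensky \cite{GGD} used the accuracy certificates of
\cite{NOR} to show that polytope-based cutting plane methods tolerate an inexact
oracle. With $\delta$-subgradients, $\widetilde O(n)$ calls still suffice, and the
error grows by $\delta$. Their main example is a Lagrange dual problem, where a
$\delta$-subgradient is, up to sign, the vector of constraint values at an
approximate minimizer of the Lagrangian. If the constraints are expectations, as
in a constrained Markov decision process, this vector has to be estimated by
sampling. The oracle then has a systematic error $\delta$ and a random error of
some size $\sigma$.

The random error can be averaged out, and the question is at what cost. Let $R$
bound the norm of a solution, let $G$ be the Lipschitz constant, and suppose that
$\rho=\sigma R/\eps\ge1$. There are two standard approaches.
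\begin{itemize}
\item The stochastic subgradient method \cite{NJLS} makes
$O(\rho^2+G^2R^2/\eps^2)$ calls. It pays for the noise only once, but its
dependence on $G$ is polynomial.
\item A cutting plane method can average about $\rho^2$ answers for each cut. The
dependence on $G$ is then logarithmic, but the method makes
$\widetilde O(n\rho^2)$ calls.
\end{itemize}
We show that for bounded noise the factor $\rho^2$ in front of $n$ can be replaced
by $\rho^{2/3}$, at the price of an additive term $\rho^{8/3}$. When $\delta$ is
proportional to $\eps$, the exponent $2/3$ is the best possible.

The exponent arises as follows. We average only $k\ll\rho^2$ answers per cut. The
resulting slopes are too inaccurate for discarding points, but they still give a
good preconditioner near a current center. When the center moves, the errors of
the slopes turn into errors of the offsets. By convexity, an offset error of size
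$\eps$ can be repaired for all cuts together at an amortized cost of
$\widetilde O(n+\rho^2)$ calls. The centers can be chosen so that the offset error
accumulated over the whole run is about $\sigma R/\sqrt k$. For $\rho^2\le n$ the
total cost is therefore about $n(k+\rho/\sqrt k)$, which is smallest for $k$ of
order $\rho^{2/3}$.

\textbf{Related literature.}
Oracles with both kinds of error were studied for gradient methods in \cite{DG}.
Cutting plane methods with averaged gradients appear in \cite{GGE} and, in a
quantum setting, in \cite{SZ}. The closest work is that of Marsden, O'Carroll,
Sidford and Zhang \cite{MOSZ}, who take $\delta=0$. They prove the bound
$\widetilde O(n+\rho^2)$ if the noise is of order $\sigma/\sqrt n$ in every
direction. For general noise of variance $\sigma^2$ they obtain
$\widetilde O(n\rho^2)$ classically and $\widetilde O(n\rho)$ with a quantum
oracle, and they ask whether $\widetilde O(n+\rho^2)$ is possible. For noise that
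is only known to have norm at most $\sigma$, their classical results give
$\widetilde O(n\rho^2)$.

Several of our tools are borrowed. The rule for the centers combines the
perturbed leader \cite{KV} with the Steiner point argument from convex body
chasing \cite{BKLLS,Sellke}; see \cite{Loginov} for a recent use of Steiner points
in oracle complexity. The selection of cuts resembles online row sampling
\cite{CMP}. A trade-off between the Frobenius and the operator norm, similar in
spirit to ours, gives the exponent $2/3$ for matrix games \cite{KOS}. Our lower
bound uses a chain of hidden directions \cite{NY} and a variant of the wall
function of \cite{BJLLS}.

\textbf{Contributions.}
\begin{itemize}
\item For bounded noise and $\delta\le c_0\eps$ we give a method with
$\widetilde O((n+\rho^2)\rho^{2/3})$ calls. It uses no function values. The law
of the noise is unknown to it and may vary from point to point.
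\item We prove that $\widetilde\Omega(n\rho^{2/3})$ calls are necessary if
$\delta$ is a fixed fraction of $\eps$, $GR/\eps\ge2n$ and
$\log n\lesssim\rho^2\le n$. The hard oracle chooses its $\delta$-subgradients
adaptively. The bound holds even if $\delta$-accurate function values are
supplied, as they are in \cite{GGD}.
\end{itemize}

Section \ref{S:problem} defines the oracle and states the results. Section
\ref{S:method} describes the method and its properties, and Section \ref{S:lower}
constructs the hard instances. The proofs are collected in the appendices.

\section{The Problem and Its Complexity}\label{S:problem}

\subsection{Problem Formulation}

We consider the problem
\begin{equation}\label{eq:problem}
\Opt=\min_{x\in\R^n}F(x),
\end{equation}
where $F$ is convex and $G$-Lipschitz and has a minimizer $x_*$ with
$\|x_*\|\le R$. The norm is Euclidean, and $\|v\|_N^2=v^\top Nv$ for a positive
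semidefinite matrix $N$. A point $x$ is \emph{$\eps$-optimal} if
$F(x)\le\Opt+\eps$. A vector $e$ is a \emph{$\delta$-subgradient} at $x$ if
\begin{equation}\label{eq:subgrad}
F(x')\ge F(x)+\la e,x'-x\ra-\delta\qquad\text{for all }x'\in\R^n.
\end{equation}
This implies $\|e\|\le G$.

\begin{definition}\label{def:oracle}
A \emph{$(\delta,\sigma)$-oracle} works as follows. When a point $x$ is submitted
for the first time, the oracle fixes a $\delta$-subgradient $e(x)$ and a
zero-mean distribution on the ball $\{\xi:\|\xi\|\le\sigma\}$. Both may depend on
the earlier calls and answers. Every call at $x$ returns $e(x)+\xi$, where $\xi$
is a fresh independent sample from this distribution.
\end{definition}

In the Lagrangian example, dependence on the past corresponds to a warm-started
inner solver. A repeated call is a new simulation of the stored primal point.

A method knows $n,G,R,\sigma,\delta,\eps$ and may be randomized. We count only its
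oracle calls. Throughout, $\rho=\max\{1,\sigma R/\eps\}$, and a tilde hides powers
of $\ln(2n+(G+\sigma)R/\eps)$.

\subsection{Main Results}

\begin{theorem}\label{thm:upper}
There is an absolute constant $c_0>0$ and a randomized method with the following
property. If $0\le\delta\le c_0\eps$, then for every problem \eqref{eq:problem}
and every $(\delta,\sigma)$-oracle the method makes
\[
\widetilde O\bigl((n+\rho^2)\,\rho^{2/3}\bigr)
\]
calls and returns an $\eps$-optimal point with probability at least $0.9$.
\end{theorem}
The proof is in Appendix \ref{A:upper}.

\begin{theorem}\label{thm:lower}
For every $\alpha\in(0,1]$ there are $c_\alpha,C_\alpha>0$ with the following
property. Let
\[
\delta\ge\alpha\eps,\qquad GR/\eps\ge2n,\qquad C_\alpha\ln(2n)\le\rho^2\le n.
\]
Suppose that a randomized method returns an $\eps$-optimal point with probability
at least $2/3$ for every problem \eqref{eq:problem} and every
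$(\delta,\sigma)$-oracle. Then in the worst case it makes at least
\[
c_\alpha\,n\rho^{2/3}/\ln^{4/3}(2n)
\]
calls. This remains true if every call at $x$ also returns a number
$\tilde F(x)$ with $|\tilde F(x)-F(x)|<\delta$.
\end{theorem}
The proof is in Appendix \ref{A:lower}. The two theorems together give the
following.

\begin{corollary}
Fix $\alpha\in(0,c_0]$ and let $\delta=\alpha\eps$, $GR/\eps\ge2n$ and
$C_\alpha\ln(2n)\le\rho^2\le n$. Then the randomized oracle complexity of
\eqref{eq:problem} with a $(\delta,\sigma)$-oracle is
$\widetilde\Theta\bigl(n(\sigma R/\eps)^{2/3}\bigr)$.
\end{corollary}

\begin{remark}
For $\rho^2=n$ this complexity is $\widetilde\Theta(n^{4/3})$, whereas averaging
each cut costs $\widetilde O(n^2)$. In particular, the additive bound
$\widetilde O(n+\rho^2)$ is impossible for the inexact oracle. Theorem
\ref{thm:lower} does not cover $\delta=0$, which is the setting of the question
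in \cite{MOSZ}.
\end{remark}

\section{A Cutting Plane Method with Noisy Cuts}\label{S:method}

\subsection{Parameters and Stored Cuts}

We scale the problem so that $R=1$ and assume $\eps<G$, since otherwise the origin
is $\eps$-optimal. Put
\[
L=\lceil C_0\ln(2n+(G+\sigma)/\eps)\rceil .
\]
We describe a \emph{halving procedure}. It receives $\bar\eps\in[\eps,G]$ and a
$2\bar\eps$-optimal point $\xref$ with $\|\xref\|\le2$, and it aims to return an
$\bar\eps$-optimal point of norm at most $2$. Its parameters are
\begin{equation}\label{eq:param}
h_0=\frac{\bar\eps}{L^2},\quad
k=\Bigl\lceil\Bigl(\frac{\sigma}{h_0}\Bigr)^{2/3}\Bigr\rceil+4L^3,\quad
J=L^{17}k,\quad T=L^{20}(n+k^3),\quad p=\frac1{32JL^4}.
\end{equation}
Thus $\sigma\le k^{3/2}h_0$. The \emph{scales} are
$h_0,2h_0,4h_0,\dots,h_{\max}$, where $h_{\max}$ is the first of these numbers
that is at least $3G$. There are at most $L$ scales. We take the absolute constant
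$C_0$ so large that $7JLT$ and $(G+\sigma)/h_0$ are at most $e^{L/100}$ and that
$L$ exceeds the numerical constants below. The letter $C$ denotes absolute
constants that do not depend on $C_0$ or on $c_0\le1$.

The steps of the procedure are numbered consecutively. Step $t$ has a search point
$x_t$ and a weight $a_t\in(0,1]$. Some steps create a \emph{cut}, which gets the
number of its step. Cut $i$ is the unknown affine function
\[
\ell_i(x)=a_i\la e(x_i),x-x_i\ra .
\]
By \eqref{eq:subgrad},
\begin{equation}\label{eq:oneside}
\ell_i(x)\le F(x)-\Opt+\delta\qquad\text{for all }x.
\end{equation}
To create the cut, we make $k$ new calls at $x_i$, with answers $g^1,\dots,g^k$
and mean $\bar g$, and we set
\[
r_i=a_i\bar g,\qquad
\Sigma_i=\frac1{k^2h_0^2}\sum_{l=1}^k(g^l-\bar g)(g^l-\bar g)^\top,\qquad
\|v\|_i^2=v^\top\Sigma_iv+k\|v\|^2 .
\]
Note that $\tr\Sigma_i\le k^2$. The error of the slope is $E_i=r_i-a_ie(x_i)$.

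A cut starts with a \emph{budget} equal to $JL$ and is \emph{active} until it is
\emph{retired}. Let $A_h$ be the current set of active cuts that were created at
scales at most $h$. Each scale $h$ keeps a point $c^h$, initially $0$, and for
each $i\in A_h$ an \emph{offset} $o_{i,h}$. The offset is an estimate of
$\ell_i(c^h)/h$, and its error is
\[
\beta_{i,h}=\ell_i(c^h)/h-o_{i,h}.
\]

\subsection{Choice of the Centers}

The procedure consists of $J$ \emph{passes}. Pass $j$ uses a center $c_j$ in the
unit ball and the matrix
\[
N_j=kI+\frac1T\sum_{i\text{ created before pass }j}\Sigma_i ,
\]
and it produces a vector $s_j$. Let $\tau=40L$, $\Lambda=64\sqrt{kJ}$ and
$f_j(x)=\la s_j,x-c_j\ra+\frac13|\la s_j,x-c_j\ra|$. Define
\begin{equation}\label{eq:V}
V_j(\zeta)=\min_{\|x\|\le1}\Bigl\{\sum_{l<j}f_l(x)+\frac\Lambda2\|x\|^2
-\la\zeta,x\ra\Bigr\},
\end{equation}
and let $X_j(\zeta)$ be the minimizer. The center is
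\[
c_j=\E X_j(\zeta_j),\qquad \zeta_j\sim\mathcal N\bigl(0,\tau^2(N_j-kI)\bigr).
\]
We measure the movement of the centers by
\[
M_j=\sum_{l\le j}\|c_{l+1}-c_l\|_{N_{l+1}},\qquad M_0=0 .
\]

\begin{lemma}\label{lem:centers}
Let $j\le J$, $\tr(N_{j+1}-kI)\le k^2$, and $\|s_l\|_{N_l^{-1}}\le1$ for all
$l\le j$. Then, with $\psi(t)=t-|t|/3$,
\[
\sum_{l\le j}\psi\bigl(\la s_l,c_l-x_*\ra\bigr)+M_j\le58\sqrt{kJ}.
\]
\end{lemma}
The proof is in Appendix \ref{A:centers}.

\subsection{Passes and Stages}

Fix a pass and write $c=c_j$, $N=N_j$. The pass runs one \emph{stage} at each of
the scales $h_{\max},h_{\max}/2,\dots,h_0$ and stops after the first stage that
fails. A stage receives a point $\bar x$, called the \emph{anchor}, from the
preceding stage. The first stage uses $\bar x=c$. The stage at scale $h$ has five
parts.

\begin{enumerate}
\item \textbf{Transfer of the offsets.} For $i\in A_h$ put
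$\theta_i=L^2\|c-c^h\|_i$ and add $\la r_i,c-c^h\ra/h$ to $o_{i,h}$. Set $c^h=c$.
Below,
\[
y_i(x)=o_{i,h}+\la r_i,x-c\ra/h
\]
is always formed with the current offset. Subtract from $o_{i,h}$ the projection
of the number $y_i(\bar x)$ onto $[-\theta_i,\theta_i]$.

\item \textbf{Initialization.} The stage maintains a point $x$ and multipliers
$w=(w_i)_{i\in I}$, where initially $I=A_h$. Write $o=(o_{i,h})_{i\in I}$ and
\[
Q=\tfrac12\|w\|^2+\tfrac T2\|x-c\|_N^2 .
\]
With $x=c-(TN)^{-1}\sum_iw_ir_i/h$, choose $w$ that maximizes $\la w,o\ra-Q$
subject to $Q\le L^3T$ and to each $|w_i|$ being at most the budget of cut $i$.
Retire the cuts for which $|w_i|$ equals the budget.

\item \textbf{Steps.} While $Q<L^3T$ and fewer than $2T$ steps have been made in
this stage, do the following at $x_t=x$. Here
$H=TN+h^{-2}\sum_{i\in A_h}r_ir_i^\top$ is formed with the current set $A_h$.
\begin{enumerate}
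\item Get an answer $g'$ at $x_t$ and set $a_t=\min\{1,h/\|g'\|_{H^{-1}}\}$. The
step is \emph{light} if $a_t=1$ and \emph{heavy} otherwise.
\item If the step is heavy, then with probability $p$ create cut $t$. Add it to
$I$ with $w_t=0$, and set $o_{t,h'}=\la r_t,c-x_t\ra/h'$ for all scales
$h'\ge h$.
\item Get a new answer $e(x_t)+\xi_t$ and put $\gamma_t=a_t(e(x_t)+\xi_t)/h$.
Replace $x$ by $x-H^{-1}\gamma_t$ and set $w_i=y_i(x)$ for $i\in A_h$.
\item Retire the cuts for which $|w_i|$ is at least the budget. A retired cut
stays in $I$ with a frozen multiplier until the stage ends.
\end{enumerate}
After the last step, subtract $|w_i|$ from the budget of each cut $i\in I$.

\item \textbf{Validation.} Define $\theta^+\in\R^I$ by
$\theta_i^+=L^2\|c-c^{h/2}\|_i$ for $i\in A_{h/2}$ and $\theta_i^+=0$ otherwise.
For $h=h_0$ take $\theta^+=0$. Let $\Pi$ be the orthogonal projector onto the span
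of $w$ and $\theta^+$. For each $i\in I$ get one new answer $e(x_i)+\hat\xi_i$,
and put $\hat\ell_i(x)=a_i\la e(x_i)+\hat\xi_i,x-x_i\ra$. The stage outputs the
affine function
\[
\varphi(x)=\sum_t\la\gamma_t,x-x_t\ra+\frac1h\sum_{i\in I}w_i\hat\ell_i(x),
\]
where $t$ runs over its steps. It then adds to $o$ the \emph{correction}
$\Pi(\hat\ell(c)/h-o)$.

\item \textbf{Decision.} The stage fails if $Q\ge L^3T$, if it had fewer than $T$
light steps, or if the squared norm of the correction exceeds $L^3T$. Otherwise
let the new anchor $\bar x$ be the average of the search points of its light
steps. For $l=1,\dots,L$ put $x^{(l)}=\bar x-2^{-l}(\bar x-\xref)$ and estimate
\[
b_l=2^{-l}\la e(x^{(l)}),\bar x-\xref\ra
\]
by averaging $T/L$ answers. The stage fails if some estimate exceeds $L^3h$, and
it succeeds otherwise.
\end{enumerate}

The pass outputs $s_j=(L^8T)^{-1}\sum\nabla\varphi$, where the sum is over all its
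stages, including a failed one. The pass is \emph{complete} if no stage fails. The
procedure returns the average of the last anchors of the complete passes, or
$\xref$ if there are none.

\begin{remark}
The function $\varphi$ aggregates cuts in the same way as an accuracy certificate
\cite{NOR,GGD}, except that the weights $w_i$ may be negative. Stored cuts form a
random sample, of rate $p$, of steps that were used with positive weight. A budget
well below $1/p$ therefore keeps the negative weights harmless at $x_*$.
\end{remark}

\subsection{Properties of the Method}

Unless stated otherwise, $x,w,Q,o$ and $\beta=(\beta_{i,h})_{i\in I}$ denote the
values in a stage just before the correction. The first lemma holds in every run.

\begin{lemma}\label{lem:stage}
Throughout a stage, $Q\le2L^3T$ and $\|x-c\|\le1$. At its end,
\begin{gather}
\sum_t\gamma_t+\frac1h\sum_{i\in I}w_ir_i+TN(x-c)=0,\label{eq:station}\\
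\sum_t\la\gamma_t,c-x_t\ra+\la w,o\ra\ge Q-4T.\label{eq:depth}
\end{gather}
For each cut, the sum of $|w_i|$ over all stages is at most $2JL$. The procedure
creates at most $T/L^5$ cuts.
\end{lemma}
The proof is in Appendix \ref{A:stage}.

The \emph{gain} of a step $t$ made at scale $h$ is
\begin{equation}\label{eq:gain}
u_t=\frac{a_t}h\bigl(\la e(x_t),x_t-x_*\ra+\delta\bigr)
\ge\frac{a_t}h\bigl(F(x_t)-\Opt\bigr)\ge0 .
\end{equation}

\begin{definition}
A run is \emph{regular} if the following conditions hold.
\begin{itemize}
\item[(R1)] Every cut has $\|E_i\|^2\le Lk^2h_0^2$. For every $v\in\R^n$, at most
$k$ cuts violate $|\la E_i,v\ra|\le L^2h_0\|v\|_i$.
\item[(R2)] In every stage the numbers $b_l$ are estimated with error at most $h$,
and
\[
\Bigl|\sum_t\frac{a_t}h\la\xi_t,x_t-x_*\ra\Bigr|\le\frac T2,\qquad
\Bigl\|\sum_{i\in I}\frac{w_ia_i}h\hat\xi_i\Bigr\|\le\frac T4,\qquad
\|\Pi\nu\|^2\le\frac TL,
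\]
where $\nu=(\hat\ell(c)-\ell(c))/h$.
\item[(R3)] Each pass creates at most $T/k$ cuts. There are fewer than $JT/10$
heavy steps. For every step $t_0$,
\[
2JL\sum_{\text{cuts }i\le t_0}u_i\le\frac18\Bigl(1+\sum_{t\le t_0}u_t\Bigr).
\]
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:regular}
A run is regular with probability at least $1-4/L^2$.
\end{lemma}
The proof is in Appendix \ref{A:regular}.

The next lemma is the main step. It bounds the total effect of wrong offsets by a
\emph{linear} function of the movement of the centers. Let $D_j$ be the sum of
$\|\Pi\beta\|^2$ over the stages of the first $j$ passes.

\begin{lemma}\label{lem:offsets}
In a regular run with $M_{j-1}\le J$ we have $D_j\le6JT+CL^7TM_{j-1}$.
\end{lemma}
The proof is in Appendix \ref{A:offsets}.

\begin{proposition}\label{prop:halving}
If $c_0$ is small enough and $\delta\le c_0\bar\eps$, then a regular run returns
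an $\bar\eps$-optimal point of norm at most $2$.
\end{proposition}
The proof is in Appendix \ref{A:upper}.

\section{Hard Instances}\label{S:lower}

The notation of this section is independent of Section \ref{S:method}. We scale
the problem so that $R=\eps=1$. Then $\sigma=\rho$, $\delta\ge\alpha$ and
$G\ge2n$.

\subsection{The Objective}

Let $C_2,C_3$ be large constants that depend only on $\alpha$, and put
\[
d=\lceil C_2\ln(2n)\rceil,\qquad
k=\Bigl\lfloor\Bigl(\frac{\rho^2}{2C_3d}\Bigr)^{1/3}\Bigr\rfloor,\qquad
m=\Bigl\lfloor\frac{\alpha^2k}{8192}\Bigr\rfloor,\qquad
\Gamma=4+\frac{128}\alpha .
\]
We take $C_\alpha$ so large that $k\ge\max\{50,\Gamma\}$ and $m\ge1$. Since
$\rho^2\le n$, we have $n':=n-kd\ge n/2$. Write $x=(y,z)$, where $y\in\R^{kd}$
consists of $k$ blocks of length $d$ and $z\in\R^{n'}$.

Let $u_j$ be the unit vector supported on block $j$ whose entries there are
independent random signs divided by $\sqrt d$. Independently, let $B$ be an
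$n'\times kd$ matrix with independent $\mathcal N(0,C_3k)$ entries and with rows
$B_i$. Put
\[
p_j=\frac{u_1+\dots+u_j}{2\sqrt k},\qquad
P_j=\operatorname{conv}\{0,p_1,\dots,p_j\},
\]
and define, for $j=1,\dots,k$,
\begin{equation}\label{eq:Fj}
F_j(y,z)=\max\Bigl\{\Gamma\sqrt k\,\dist(y,P_j)-2,\;
\max_{l\le j}\bigl(-4\sqrt k\la u_l,y\ra\bigr),\;
\max_{i\le n'}|nz_i-\la B_i,y\ra|-2\Bigr\}.
\end{equation}
The objective is $F=F_k$. Its minimum is $-2$ and is attained at $(p_k,Bp_k/n)$.
The first two terms force a method to follow the path $p_1,p_2,\dots$ The third
term forces it to locate $By$ anew at each point of this path.

\subsection{The Oracle}

The \emph{$j$-th answer} at $x=(y,z)$ is the affine function $A$ of
$x'=(y',z')$ that linearizes the first maximal piece of \eqref{eq:Fj} at $x$, in
some fixed order of the pieces. An absolute value counts as two pieces. For the
distance term we take
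\[
A(x')=\Gamma\sqrt k\,\la v,y'-\pi\ra-2,
\]
where $\pi$ is the projection of $y$ onto $P_j$ and $v=(y-\pi)/\|y-\pi\|$, with
$v=0$ if $y=\pi$. In all cases $A(x)=F_j(x)$. The answer is \emph{valid} if
$\nabla A$ is a $\delta$-subgradient of $F$ at $x$ and $|A(x)-F(x)|<\delta$.

\begin{definition}
A point $x$ is a \emph{$j$-hit} if $F_j(x)\le-\alpha/4$. It is
\emph{$j$-typical} if
\[
\la y,p_l-p_j\ra\le\frac{\alpha}{4\Gamma\sqrt k}\,\|y_{>j}\|
\qquad\text{for all }l>j,
\]
where $y_{>j}$ is the part of $y$ in the blocks after the $j$-th.
\end{definition}

The oracle keeps a counter $j$, initially $1$. At a new point $x$ it first
increases $j$ by one if $j<k$ and $x$ is a $j$-hit. It then takes the $j$-th
answer $A$ and fixes $e(x)=\nabla A$ and $\tilde F(x)=A(x)$. If this answer is
not valid, it uses an exact subgradient and the exact value. The noise acts on the
$y$-coordinates only. It has the law $\mathcal N(0,\frac{\sigma^2}{2kd}I)$
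conditioned on having norm at most $\sigma$.

\begin{lemma}\label{lem:answers}
Let $j<k$.
\begin{enumerate}
\item If $x$ is $j$-typical and is not a $j$-hit, then the $j$-th answer at $x$ is
valid, and $F(x)>-1$.
\item A $j$-hit is not a $(j+1)$-hit. It satisfies
\[
\dist(y,P_j)\le\frac\alpha{64\sqrt k},\qquad
\la u_j,y\ra\ge\frac\alpha{16\sqrt k},\qquad
\max_i|nz_i-\la B_i,y\ra|\le2 .
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:rank}
Let $(y^j,z^j)$ be a $j$-hit for $j=1,\dots,k-1$. Then the matrix $Y$ with rows
$y^j$ has at least $2m$ singular values that are at least $\alpha/(128\sqrt k)$.
\end{lemma}
Both lemmas are proved in Appendix \ref{A:lower}.

\section{Conclusions}

For bounded noise and $\delta\le c_0\eps$, the problem \eqref{eq:problem} can be
solved with $\widetilde O((n+\rho^2)\rho^{2/3})$ oracle calls. If $\delta$ is
proportional to $\eps$ and $\rho^2\le n$, then under the remaining conditions of
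Theorem \ref{thm:lower} no method does better by more than logarithmic factors.

Several questions are not settled here. For $\delta=0$, and for oracles that
cannot adapt to the earlier calls, we prove only the upper bound. For $\rho^2>n$
we do not know whether the term $\rho^{8/3}$ is necessary. The method estimates
the error of each cut from that cut's own samples, and this is why the proof
needs more than a bound on the variance. Finally, the results concern oracle
complexity only. The powers of the logarithm are large, and we make no claim about
running time or practical performance.

\appendix

\section{Proofs of the Lemmas of Section \ref{S:method}}

\subsection{Proof of Lemma \ref{lem:centers}}\label{A:centers}

Put $K_l=N_l-kI$ and $\eta=\sqrt{k/J}$, so that $K_1=0$ and $\Lambda=64k/\eta$.
The function $V_l$ is concave, and its gradient $-X_l$ is $(1/\Lambda)$-Lipschitz.
Fix $l\le j$ and write
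\[
\zeta_l=\tau K_l^{1/2}\omega,\qquad
\zeta'=\tau(K_{l+1}-K_l)^{1/2}\omega',\qquad \zeta_{l+1}=\zeta_l+\zeta',
\]
where $\omega,\omega'$ are independent standard Gaussian vectors. Expectations in
this proof are taken over these vectors only. Let $\Delta=c_{l+1}-c_l$ and
\[
W_1=V_l(\zeta_{l+1})-V_l(\zeta_l)+\la X_l(\zeta_l),\zeta'\ra,\qquad
W_2=V_{l+1}(\zeta_{l+1})-V_l(\zeta_{l+1}).
\]
By smoothness, $\E|W_1|\le\mu_l:=\E\|\zeta'\|^2/(2\Lambda)$. The bound on the trace
gives $\sum_l\mu_l\le\tau^2k^2/(2\Lambda)$.

Let $X'=X_{l+1}(\zeta_{l+1})$ and $S=\la s_l,X'-c_l\ra$. Strong convexity in
\eqref{eq:V} yields
\[
W_2\ge S+\tfrac13|S|+\tfrac\Lambda2\|X'-X_l(\zeta_{l+1})\|^2 .
\]
Put $c'=\E X_l(\zeta_{l+1})$. Since $\E S=\la s_l,\Delta\ra$, we get
\[
Z:=\E W_2-\la s_l,\Delta\ra\ge\tfrac13\E|S|+\tfrac\Lambda2\|c_{l+1}-c'\|^2 .
\]
Also $\|c'-c_l\|^2\le2\mu_l/\Lambda$, and the negative part of $W_2$ is at most
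$\frac23|S|$. Hence
\begin{equation}\label{eq:two}
\Lambda\|\Delta\|^2\le4(Z+\mu_l),\qquad \E|W_2|\le\|\Delta\|_{N_{l+1}}+5Z .
\end{equation}

Let $W=W_1+W_2$. Gaussian integration by parts gives
\[
\E[\omega W]=-\tau K_l^{1/2}\Delta,\qquad
\E[\omega'W]=-\tau(K_{l+1}-K_l)^{1/2}\Delta .
\]
Therefore $\tau\|\Delta\|_{K_{l+1}}=\E[\chi W]$ for a standard normal variable
$\chi$, namely a suitable unit linear form in $(\omega,\omega')$. Since
$\|s_l\|\le2k$, we have $|W|\le6k+2\|\zeta'\|$ and $(\E W^2)^{1/2}\le8\tau k$.
Splitting at $|\chi|=L$ and using the Cauchy--Schwarz inequality on the tail, we
obtain
\[
\tau\|\Delta\|_{K_{l+1}}\le L\,\E|W|+\tau e^{-L}.
\]
Moreover, $\sqrt k\|\Delta\|\le\eta/8+2k\|\Delta\|^2/\eta$. With \eqref{eq:two}
and $e^{-L}\le\eta/8$, these inequalities give
\[
\|\Delta\|_{N_{l+1}}\le\frac{\|\Delta\|_{N_{l+1}}+5Z+\mu_l}{40}
+\frac{Z+\mu_l}8+\frac\eta4 .
\]
So $2\|\Delta\|_{N_{l+1}}\le Z+\mu_l+\eta$. As
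$|\la s_l,\Delta\ra|\le\|\Delta\|_{N_{l+1}}$, it follows that
\[
\|\Delta\|_{N_{l+1}}\le\E W_2+\mu_l+\eta
\le\E V_{l+1}(\zeta_{l+1})-\E V_l(\zeta_l)+2\mu_l+\eta .
\]
Sum over $l\le j$. We have $V_1(0)=0$,
$\E V_{j+1}(\zeta_{j+1})\le\sum_lf_l(x_*)+\Lambda/2$ and
$f_l(x_*)=-\psi(\la s_l,c_l-x_*\ra)$. The left-hand side in the lemma is thus at
most
\[
\Lambda/2+\tau^2k^2/\Lambda+\eta J\le(32+25+1)\sqrt{kJ},
\]
where we used $L^2k\le J$. \qed

\subsection{Proof of Lemma \ref{lem:stage}}\label{A:stage}

Since $H\succeq TkI$, two answers at the same point, or averages of such answers,
differ by at most $2\sigma/\sqrt{Tk}\le h/2$ in the norm $\|\cdot\|_{H^{-1}}$.
Hence $\|\gamma_t\|_{H^{-1}}\le2$. For the same reason a new cut has
$\|r_t/h\|_{H^{-1}}\ge1/2$, where $H$ is taken before the cut is added.

After the initialization, \eqref{eq:station} holds by the choice of $x$, and
$\la w,o\ra\ge Q$ because $w=0$ is feasible. If $Q<L^3T$, the optimality
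conditions give $w_i=y_i(x)$ for the cuts that remain active. Steps and new cuts
preserve this equality.

Consider a step $\Delta=-H^{-1}\gamma_t$. It adds $\la r_i,\Delta\ra/h$ to $w_i$
for $i\in A_h$, so it preserves \eqref{eq:station}. It changes $\sqrt{2Q}$ and
each $w_i$ by at most $\|\Delta\|_H\le2$. This proves $Q\le2L^3T$, and hence
$\|x-c\|^2\le4L^3/k\le1$. It also shows that the sum of $|w_i|$ over all stages is
at most $JL+2$. Using $o_{i,h}=w_i-\la r_i,x_t-c\ra/h$ for $i\in A_h$, we find
that the step changes $\sum_t\la\gamma_t,c-x_t\ra+\la w,o\ra-Q$ by
\[
-\la\gamma_t+H\Delta,x_t-c\ra-\tfrac12\|\Delta\|_H^2
=-\tfrac12\|\Delta\|_H^2\ge-2 .
\]
There are at most $2T$ steps, so \eqref{eq:depth} follows.

Now suppose that at some moment $q$ cuts created at scale $h$ are active. When one
of them was created, $H$ dominated the identity plus the sum of $r_ir_i^\top/h^2$
over the earlier ones. By the matrix determinant lemma,
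\[
(5/4)^q\le\bigl(1+q(G+\sigma)^2/h^2\bigr)^n\le e^{nL/20}.
\]
Thus $q\le nL$, and at most $nL^2$ cuts are active at any time.

Let $q_0$ be the total number of cuts. A stage involves at most $nL^2$ old cuts
together with its new ones, and it has $\|w\|^2\le4L^3T$. There are at most $JL$
stages, and a retired cut has used up its budget $JL$. By the Cauchy--Schwarz
inequality,
\[
q_0-nL^2\le\frac1{JL}\sum_{\text{stages}}\|w\|_1
\le2\sqrt{L^3T\bigl(nL^2+q_0/(JL)\bigr)} .
\]
Hence $q_0\le2nL^2+4\sqrt{L^5Tn}+4L^2T/J\le T/L^5$. \qed

\subsection{Proof of Lemma \ref{lem:regular}}\label{A:regular}

We use two standard inequalities.
\begin{itemize}
\item If martingale differences in a Euclidean space have norms at most
$\lambda_1,\lambda_2,\dots$, then the squared norm of their sum exceeds
$L\sum_l\lambda_l^2$ with probability at most $2e^{-L/2}$ \cite{Pinelis}.
\item If independent positive semidefinite $n\times n$ matrices have norms at most
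$\lambda$ and their means sum to $I$, then their sum dominates $I/2$ except with
probability $ne^{-1/(8\lambda)}$ \cite{Tropp}.
\end{itemize}

\emph{Condition (R1).} Write $E_i/h_0=\sum_{l=1}^kZ_{il}$. Given the history up to
the creation of cut $i$, the vectors $Z_{il}$ are independent and centered, and
$\|Z_{il}\|^2\le k$. Below, $\E_i$ is the expectation given this history. The
first inequality gives $\|E_i\|^2\le Lk^2h_0^2$, and then
\[
\sum_lZ_{il}Z_{il}^\top=a_i^2\Sigma_i+\frac{E_iE_i^\top}{kh_0^2}
\preceq\Sigma_i+LkI .
\]
Apply the second inequality to the matrices $Z_{il}Z_{il}^\top+LI$, multiplied on
both sides by the inverse square root of the sum of their means. Here
$\lambda=2/L$, and we get
$\sum_l\E_iZ_{il}Z_{il}^\top\preceq2\sum_lZ_{il}Z_{il}^\top+LkI$. So, except with
probability $T(2e^{-L/2}+ne^{-L/16})$, all cuts satisfy the first part of (R1) and
\begin{equation}\label{eq:Omega}
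\Omega_i:=\sum_l\bigl(Z_{il}Z_{il}^\top+\E_iZ_{il}Z_{il}^\top\bigr)
\preceq3\Sigma_i+4LkI .
\end{equation}
In every run $\tr\Omega_i\le2k^2$.

For the second part we combine a self-normalized bound \cite{BT,PKL} with a
Gaussian change of measure \cite{CG}. From $e^{t-t^2/2}\le1+t+t^2/2$ we get, for
all $v'\in\R^n$ and real $\lambda$,
\[
\E_i\exp\bigl(\lambda\la E_i,v'\ra/h_0-\lambda^2\|v'\|_{\Omega_i}^2/2\bigr)\le1 .
\]
Integration over a standard normal $\lambda$ shows that $\E_iW_i(v')\le1$, where
\[
W_i(v')=(1+\|v'\|_{\Omega_i}^2)^{-1/2}
\exp\frac{\la E_i,v'\ra^2}{2h_0^2(1+\|v'\|_{\Omega_i}^2)} .
\]
There are at most $T$ cuts, so $\prod_i(1+W_i(v')/T)$ has mean at most $e$. By
Markov's inequality, its average over $v'\sim\mathcal N(0,k^{-2}I)$ is at most
$e^L$, except with probability $e^{1-L}$. Assume this bound and \eqref{eq:Omega}.

By homogeneity it suffices to consider $v$ with $\|v\|^2=1/k$. The relative
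entropy of $\mathcal N(v,k^{-2}I)$ with respect to $\mathcal N(0,k^{-2}I)$ is
$k/2$. The variational inequality for relative entropy gives
\begin{equation}\label{eq:pac}
\sum_i\E_{v'}\ln\bigl(1+W_i(v')/T\bigr)\le k/2+L\le k,
\qquad v'\sim\mathcal N(v,k^{-2}I).
\end{equation}
Let $\kappa_i=1+\E_{v'}\|v'\|_{\Omega_i}^2\le3+\|v\|_{\Omega_i}^2$. Then
$\kappa_i\le3+2k$, and $\kappa_i\le7L\|v\|_i^2$ by \eqref{eq:Omega}. By the
Cauchy--Schwarz and Jensen inequalities, term $i$ of \eqref{eq:pac} is at least
\[
\frac{\la E_i,v\ra^2}{2h_0^2\kappa_i}-\frac12\ln\kappa_i-\ln T .
\]
For a violating cut this is at least $L^3/14-L\ge1$. All terms are nonnegative, so
there are at most $k$ violating cuts.

\emph{Condition (R2).} The weight $a_t$ is fixed before $\xi_t$ is drawn, and
$w,\Pi$ are fixed before the $\hat\xi_i$ are drawn. The first inequality bounds
the four quantities in (R2) by
\[
2Lk^{3/2}h_0/\sqrt T,\qquad 3\sqrt{2LTk^3},\qquad 2\sqrt{L^4Tk^3},\qquad 18Lk^3,
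\]
respectively. For the last one we apply it to each vector of an orthonormal basis
of the range of $\Pi$. These bounds suffice because $T\ge L^{20}k^3$. The total
failure probability is at most $2JL(L+4)e^{-L/2}$.

\emph{Condition (R3).} A pass has at most $2LT$ steps, so the first claim follows
from the Chernoff bound. By the same bound, the first $JT/10$ heavy steps would
create at least $pJT/20>T/L^5$ cuts, which Lemma \ref{lem:stage} excludes. These
two claims fail with probability at most $e^{-L}$.

The gain of a step is determined before the decision to create a cut. Fix
$l\in\{0,\dots,L\}$ and consider the cuts $i$ with $\sum_{t\le i}u_t\le2^l$. The
sum of their gains has mean at most $2^lp$. Except with probability $2/L^2$, this
sum is at most $2^lpL^3$ for all $l$. The total gain is less than $2^L$. Given
$t_0$, take the least $l$ with $\sum_{t\le t_0}u_t\le2^l$. This gives the third
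claim.

The failure probabilities add up to less than $4/L^2$. \qed

\subsection{Proof of Lemma \ref{lem:offsets}}\label{A:offsets}

We begin with two consequences of regularity. By (R3), $N_{j+1}\preceq2N_j$. The
cuts created up to the end of pass $j$ satisfy
$\sum_i\|v\|_i^2\le T\|v\|_{N_{j+1}}^2$. So (R1) gives, for these cuts and all $v$,
\begin{equation}\label{eq:op}
\frac1{h_0^2}\sum_i\la E_i,v\ra^2
\le2L^4T\|v\|_{N_j}^2+Lk^3\|v\|^2\le3L^4T\|v\|_{N_j}^2 .
\end{equation}

Next, consider the last test of a stage at scale $h$, and put $x^{(0)}=\xref$. By
\eqref{eq:subgrad},
\[
F(\bar x)\ge F(x^{(l)})+b_l-\delta,\qquad F(x^{(l)})\le F(x^{(l-1)})+b_l+\delta .
\]
Also $F(\bar x)\le F(x^{(L)})+2^{2-L}G$ and $\delta\le L^2h$. With (R2) this gives
\begin{equation}\label{eq:test}
F(\bar x)-\Opt\le3L^4h\ \text{ if the test is passed},\qquad
F(\bar x)-\Opt\ge L^3h/2\ \text{ if it is not}.
\end{equation}

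We now follow the quantity
$\mathcal E=\sum_h\sum_{i\in A_h}\beta_{i,h}^2$, which is initially zero. A
retired cut is removed from this sum at the end of its stage, and this does not
increase $\mathcal E$.

\emph{New cuts.} A new cut has $\beta_{i,h'}=-\la E_i,c-x_i\ra/h'$, so
$\beta_{i,h'}^2\le4L^4k$. All new cuts together add at most $4L^5kT\le JT$.

\emph{Corrections.} A correction replaces $\beta$ by $\beta-\Pi\beta-\Pi\nu$. It
changes $\mathcal E$ by $\|\Pi\nu\|^2-\|\Pi\beta\|^2$. The terms $\|\Pi\nu\|^2$ add
up to at most $JT$.

\emph{Transfers.} Consider a transfer at scale $h$ in pass $j_1\le j$ with
$A_h\ne\emptyset$. Let $j_0$ be the previous pass that reached this scale, and put
$v=c_{j_1}-c_{j_0}$ and $\mu=M_{j_1-1}-M_{j_0-1}$. All cuts in $A_h$ were created
by the end of pass $j_0$. Hence
\begin{equation}\label{eq:theta}
\|\theta\|\le L^2\sqrt T\,\|v\|_{N_{j_0+1}}\le L^2\sqrt T\mu,\qquad
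\sqrt k\,\|v\|\le\mu .
\end{equation}
The numbers $\mu$ of all transfers add up to at most $LM_{j-1}$.

Let $\beta_i$ be the error before the transfer. The first update turns it into
$\beta_i'=\beta_i-\la E_i,v\ra/h$. At that moment $y_i(\bar x)=q_i-\beta_i'$, where
\[
q_i=\bigl(\ell_i(\bar x)+\la E_i,\bar x-c\ra\bigr)/h .
\]
So the final error $\beta_i''$ is the point nearest to $q_i$ in
$[\beta_i'-\theta_i,\beta_i'+\theta_i]$. Suppose that
$|\beta_i'-\beta_i|\le\theta_i$. Then $\beta_i$ lies in this interval, so
$(q_i-\beta_i'')(\beta_i''-\beta_i)\ge0$. Therefore
\begin{equation}\label{eq:clip}
(\beta_i'')^2-\beta_i^2\le2\beta_i''(\beta_i''-\beta_i)
\le2q_i(\beta_i''-\beta_i)\le4\theta_i|q_i| .
\end{equation}
By (R1), the supposition fails for at most $k$ cuts, and each of them has
$|\beta_i'-\beta_i|\le\sqrt Lk\|v\|$. The map $\beta_i'\mapsto\beta_i''$ is
$1$-Lipschitz. Comparing with the case $\beta_i'=\beta_i$ for these cuts, we get
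\begin{equation}\label{eq:transfer}
\|\beta''\|\le\Bigl(\|\beta\|^2+4\sum_i\theta_i|q_i|\Bigr)^{1/2}+\sqrt L\,k\mu .
\end{equation}

We claim that
\begin{equation}\label{eq:l1}
\sum_i\theta_i|q_i|\le CL^4\sqrt T\,\|\theta\|\le CL^6T\mu .
\end{equation}
For $h=h_{\max}$ we have $\bar x=c$ and $|q_i|\le3G/h\le1$, and the claim is clear.
Otherwise $\bar x$ comes from a successful stage at scale $2h$, whose vector
$\theta^+$ is our $\theta$. Since $\|\bar x-c\|_N^2\le4L^3$, inequality
\eqref{eq:op} shows that the vector $(\la E_i,\bar x-c\ra/h)_i$ has norm at most
$L^4\sqrt T$. By \eqref{eq:oneside} and \eqref{eq:test},
$\ell_i(\bar x)/h\le7L^4$. Consequently
\begin{equation}\label{eq:abs}
\sum_i\theta_i|\ell_i(\bar x)|/h
\le14L^4\sqrt T\,\|\theta\|-\sum_i\theta_i\ell_i(\bar x)/h .
\end{equation}
In the notation of the stage at scale $2h$, before its correction,
\[
\ell_i(\bar x)/(2h)=y_i(\bar x)+\beta_{i,2h}-\la E_i,\bar x-c\ra/(2h).
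\]
The cuts in $A_h$ were active during that whole stage, so $y_i(x_t)$ was equal to
the current $w_i$ at each of its search points. By convexity of the norm,
$(y_i(\bar x))_{i\in A_h}$ has norm at most $2\sqrt{L^3T}$. The correction
$\Pi(\beta+\nu)$ of that stage passed its test, so $\|\Pi\beta\|\le2\sqrt{L^3T}$.
As $\theta$ lies in the range of $\Pi$, we get
$|\sum_i\theta_i\beta_{i,2h}|\le2\sqrt{L^3T}\,\|\theta\|$. Thus the last sum in
\eqref{eq:abs} is at most $CL^4\sqrt T\|\theta\|$ in absolute value. This proves
\eqref{eq:l1}.

\emph{Summation.} Let $\mathcal E'$ be $\mathcal E$ plus the sum of
$\|\Pi\beta\|^2$ over the corrections made so far. Each event above replaces
$\sqrt{\mathcal E'}$ by at most $\sqrt{\mathcal E'+a}+b$ with $a,b\ge0$. By
induction, $\sqrt{\mathcal E'}\le\sqrt{\sum a}+\sum b$. We have shown that
$\sum a\le2JT+CL^7TM_{j-1}$. Moreover,
\[
\Bigl(\sum b\Bigr)^2\le L^3k^2M_{j-1}^2\le L^3k^2J^2\le JT .
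\]
Hence $D_j\le2\sum a+2(\sum b)^2\le6JT+CL^7TM_{j-1}$. \qed

\section{Proof of Proposition \ref{prop:halving} and Theorem \ref{thm:upper}}
\label{A:upper}

\subsection{Proof of Proposition \ref{prop:halving}}

Consider a stage of a regular run. By \eqref{eq:station},
\[
\nabla\varphi=-TN(x-c)-\frac1h\sum_iw_iE_i+\frac1h\sum_iw_ia_i\hat\xi_i .
\]
Lemma \ref{lem:stage}, \eqref{eq:op} and (R2) give
$\|\nabla\varphi\|_{N^{-1}}\le L^4T$. So $\|s_j\|_{N_j^{-1}}\le1$. Also
$\tr(N_{j+1}-kI)\le k^2$, because there are at most $T$ cuts. Thus Lemma
\ref{lem:centers} applies. After multiplication by $L^8T$ it gives, for every
$j\le J$,
\begin{equation}\label{eq:outer}
\sum_{l\le j}\psi\Bigl(\sum_{\text{stages of pass }l}
\bigl(\varphi(c_l)-\varphi(x_*)\bigr)\Bigr)+L^8TM_j\le JT .
\end{equation}

Let $U$ be the sum of the gains of the steps of a stage. From \eqref{eq:depth},
(R2) and $\ell(c)/h=o+\beta$ we obtain
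\begin{equation}\label{eq:stagegain}
\varphi(c)-\varphi(x_*)\ge Q+U-\Bigl(5T+\frac{2T\delta}h+|\la w,\beta\ra|
+\frac1h\sum_i|w_i\ell_i(x_*)|\Bigr).
\end{equation}
We sum the terms in parentheses over the stages of the first $j$ passes. The first
two contribute at most $(5L+4\delta/h_0)JT$. For the third,
\[
|\la w,\beta\ra|\le\|w\|\,\|\Pi\beta\|\le Q/8+4\|\Pi\beta\|^2 .
\]
A cut is used only at scales that are at least the scale of its creation. Hence
$|\ell_i(x_*)|/h\le u_i+\delta/h_0$. By Lemma \ref{lem:stage} and (R3), the fourth
term contributes at most $(1+\sum U)/8+JT\delta/h_0$.

The function $\psi$ is increasing, and $\psi(a-b)\ge\frac23a-\frac43b$ for
$a,b\ge0$. So \eqref{eq:outer} and \eqref{eq:stagegain} give
\[
\frac12\sum(Q+U)+L^8TM_j\le C(L+\delta/h_0)JT+6D_j .
\]
Suppose that $M_{j-1}\le J$. Apply Lemma \ref{lem:offsets} and absorb the term
$CL^7TM_{j-1}$ into the left-hand side. Since $\delta/h_0\le c_0L^2$, we get
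\begin{equation}\label{eq:main}
\sum(Q+U)+D_j+L^8TM_j\le C(L+c_0L^2)JT\le\frac{L^2JT}4,
\end{equation}
provided that $c_0$ is small and $C_0$ is large. In particular $M_j\le J$. By
induction, \eqref{eq:main} holds for $j=J$.

If a stage has at least $T$ light steps, then \eqref{eq:gain} and convexity give
\begin{equation}\label{eq:anchor}
F(\bar x)-\Opt\le hU/T
\end{equation}
for the average $\bar x$ of their search points. By (R2), \eqref{eq:test} and
\eqref{eq:anchor}, a failed stage has more than $T$ heavy steps or satisfies
$Q+U+\|\Pi\beta\|^2\ge L^3T/4$. By (R3) and \eqref{eq:main}, at most
$J/10+J/L\le J/2$ passes are incomplete. Apply \eqref{eq:anchor} with $h=h_0$ to
the complete passes and take the average. The objective residual of the returned
point is at most
\[
\frac{h_0}T\cdot\frac{L^2JT/4}{J/2}=\frac{\bar\eps}2 .
\]
Its norm is at most $2$ by Lemma \ref{lem:stage}. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

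Let $l_0$ be the largest integer with $2^{l_0}\eps\le G$. Start from $\xref=0$ and
apply the halving procedure with $\bar\eps=2^l\eps$ for $l=l_0,\dots,0$, passing
each output to the next run. There are at most $L$ runs. By Lemma
\ref{lem:regular} and Proposition \ref{prop:halving}, the last output is
$\eps$-optimal with probability at least $1-4/L\ge0.9$.

Apart from creating cuts, a stage makes at most $6T$ calls. The cuts of one run
take at most $kT$ calls. One run therefore makes at most $7JLT$ calls. Since
$k\le L^4\rho^{2/3}$, the total is at most $L^{56}(n+\rho^2)\rho^{2/3}$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{A:lower}

We use the notation of Section \ref{S:lower}.

\subsection{Proof of Lemma \ref{lem:answers}}

Let $r=\dist(y,P_j)$. For $l>j$ the vector $u_l$ is orthogonal to $P_j$, so
$|\la u_l,y\ra|\le r$. The three bounds in part 2 follow from the three terms of
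\eqref{eq:Fj}. A $j$-hit has $\la u_{j+1},y\ra\le r\le\alpha/(64\sqrt k)$, so it is
not a $(j+1)$-hit.

For part 1, we first show that $A\le F+\alpha/4$ everywhere. The affine pieces of
$F_j$ are pieces of $F$, so only the distance term needs an argument. We have
$\la v,y'-\pi\ra\le0$ for $y'\in P_j$, and $\|y_{>j}\|\le\|y-\pi\|$. For $l>j$,
typicality gives
\[
\la v,p_l-\pi\ra\le\la v,p_l-p_j\ra\le\frac\alpha{4\Gamma\sqrt k}.
\]
Hence $\la v,y'-\pi\ra\le\dist(y',P_k)+\alpha/(4\Gamma\sqrt k)$ for all $y'$, as
required. In particular $F(x)\ge F_j(x)-\alpha/4>-\alpha/2>-1$.

It remains to show that $F(x)\le F_j(x)+\alpha/2$, since the two bounds together
make the answer valid. Suppose not. As $P_j\subset P_k$, the maximum in $F(x)$ is
then attained by a piece $-4\sqrt k\la u_l,y\ra$ with $l>j$. So
\[
4\sqrt k\,r\ge F(x)>F_j(x)+\alpha/2\ge\Gamma\sqrt k\,r-2 .
\]
This gives $\sqrt k\,r\le\alpha/64$ and $F_j(x)<\alpha/16-\alpha/2$. Then $x$ is a
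$j$-hit, a contradiction. \qed

\subsection{Proof of Lemma \ref{lem:rank}}

Let $S$ be the matrix with columns $u_l-u_{l+1}$, $l=1,\dots,k-1$. Its operator
norm is at most $2$. The inner product $\la p_j,u_l-u_{l+1}\ra$ equals
$1/(2\sqrt k)$ for $j=l$ and is zero otherwise. So $\|S^\top y\|\le1/(2\sqrt k)$
on $P_k$, and $\|S^\top y^j\|\le1/\sqrt k$ by Lemma \ref{lem:answers}. Thus the
square matrix $YS$ has Frobenius norm at most $1$.

By the same lemma, the diagonal entries of $YS$ are at least
$3\alpha/(64\sqrt k)$. The sum of its singular values is at least its trace, and
hence at least $\alpha\sqrt k/32$. The singular values below $\alpha/(64\sqrt k)$
contribute at most $\alpha\sqrt k/64$. If there are $q$ others, they contribute at
most $\sqrt q$. Therefore $q\ge\alpha^2k/4096\ge2m$. Dividing by the bound on the
norm of $S$ finishes the proof. \qed

\subsection{Reduction to an Ideal Run}

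Suppose that a method as in the theorem always makes at most $T$ calls, where
\begin{equation}\label{eq:T}
T+1\le\frac{mn}{8\ln(8n)} .
\end{equation}
We derive a contradiction. Since $m$ is at least a constant, depending on
$\alpha$, times $(\rho^2/\ln(2n))^{1/3}$, this proves the theorem. We treat the
output of the method as one more new point submitted to the oracle.

We have $\E\|B\|_F^2\le nC_3k^2d\le n^2/(2k)$. So $\|B\|_F\le n$ with probability
at least $0.99$. In that case $F$ is $2n$-Lipschitz and has a minimizer in the unit
ball. Hence, on the random instance, the method returns a point with $F\le-1$ with
probability at least $0.65$.

In the \emph{ideal run}, the oracle uses the $j$-th answer whether or not it is
valid, and the Gaussian noise is not conditioned. In this run $u_{j+1},\dots,u_k$
are not used as long as the counter is at most $j$, so they may be drawn later. By
Hoeffding's inequality, a new point fails to be $j$-typical for the updated counter
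$j$ with probability at most $k\exp(-\alpha^2d/(8\Gamma^2))$. A noise vector has
norm above $\sigma$ with probability at most $(2/e)^{kd/2}$. For large $C_2$, both
numbers are at most $(2n)^{-10}$. Moreover, $T+1\le n^2$.

If the updated counter $j$ is less than $k$, the submitted point is not a $j$-hit,
by part 2 of Lemma \ref{lem:answers}. The $k$-th answer is always valid. By part 1
of the lemma, we can therefore couple the two runs so that, with probability at
least $0.99$, they coincide and all new points are typical. On this event the
output can have $F\le-1$ only if the counter reaches $k$. Thus
\begin{equation}\label{eq:half}
\text{in the ideal run the counter reaches $k$ with probability at least $1/2$.}
\end{equation}

\subsection{Counting the Records}

Fix $u_1,\dots,u_k$ and the internal randomness of the method. The \emph{record}
of an ideal run lists, for each submitted point, which piece of \eqref{eq:Fj} gave
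the answer and whether the counter was increased. There are at most $(8n)^{T+1}$
records.

Fix a record in which the counter reaches $k$. Consider the \emph{formal run} in
which the pieces and the increases of the counter are dictated by this record. If
the ideal run has this record, it coincides with the formal run driven by the same
$B$ and the same noise. Let $(y^j,z^j)$, $j<k$, be the points of the formal run at
which the counter is increased. By Lemmas \ref{lem:answers} and \ref{lem:rank},
the probability of the record is at most the probability that, in the formal run,
$Y$ has the property in Lemma \ref{lem:rank} and
\begin{equation}\label{eq:ball}
\bigl\|YB_i-n(z_i^j)_{j<k}\bigr\|\le2\sqrt k\qquad\text{for all }i\le n'.
\end{equation}

In the formal run, each call involves at most one row $B_i$, and the record
specifies which. The call reveals one linear form $\la B_i,y\ra$, through the
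value, and one copy of $B_i$ with Gaussian noise of variance $\sigma^2/(2kd)$ per
coordinate. The vector $y$ is a function of the earlier answers. Hence, given the
answers to all the calls made before the output, the rows are independent Gaussian
vectors, while $Y$ and the $z^j$ are fixed.

By \eqref{eq:T}, at least $n/4$ rows are involved in at most $m$ calls each. Our
choice of $k$ gives $mC_3k\le\sigma^2/(2kd)$. So the conditional covariance of such
a row dominates $C_3k/2$ times the projector onto a subspace of codimension at most
$m$. Suppose that $Y$ has the property in Lemma \ref{lem:rank}. By interlacing of
singular values, the conditional covariance of $YB_i$ then has at least $m$
eigenvalues that are at least
\[
\lambda=\frac{C_3\alpha^2}{2\cdot128^2}.
\]
Project onto $m$ corresponding eigenvectors. The density of the projection is at
most $(2\pi\lambda)^{-m/2}$, and a ball of radius $2\sqrt k$ in $\R^m$ has volume
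at most $(8\pi ek/m)^{m/2}$. So this row satisfies \eqref{eq:ball} with conditional
probability at most $(4ek/(m\lambda))^{m/2}$. Since $k/m\le16384/\alpha^2$, this is
at most $e^{-m}$ for large $C_3$.

The fixed record therefore has probability at most $e^{-mn/4}$. By \eqref{eq:T},
the counter reaches $k$ with probability at most
\[
(8n)^{T+1}e^{-mn/4}\le e^{-mn/8}<1/2 .
\]
This contradicts \eqref{eq:half}. \qed

\begin{thebibliography}{99}

\bibitem{BT} B. Bercu, A. Touati. Exponential inequalities for self-normalized
martingales with applications. Ann. Appl. Probab. 18 (2008).

\bibitem{BJLLS} S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of
highly parallel non-smooth convex optimization. NeurIPS (2019).

\bibitem{BKLLS} S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke. Chasing nested
convex bodies nearly optimally. SODA (2020).

\bibitem{CG} O. Catoni, I. Giulini. Dimension-free PAC-Bayesian bounds for
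matrices, vectors, and linear least squares regression. Preprint (2017).

\bibitem{CMP} M. B. Cohen, C. Musco, J. Pachocki. Online row sampling. APPROX
(2016).

\bibitem{DG} P. Dvurechensky, A. Gasnikov. Stochastic intermediate gradient method
for convex problems with stochastic inexact oracle. J. Optim. Theory Appl. 171
(2016).

\bibitem{GGD} E. Gladin, A. Gasnikov, P. Dvurechensky. Accuracy certificates for
convex minimization with inexact oracle. arXiv:2310.00523 (2023).

\bibitem{GGE} E. Gladin, A. Gasnikov, E. Ermakova. Vaidya's method for convex
stochastic optimization problems in small dimension. Math. Notes 112 (2022).

\bibitem{KV} A. Kalai, S. Vempala. Efficient algorithms for online decision
problems. J. Comput. System Sci. 71 (2005).

\bibitem{KOS} I. Karmarkar, L. O'Carroll, A. Sidford. Solving matrix games with
near-optimal matvec complexity. arXiv:2601.02347 (2026).

\bibitem{Loginov} T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa,
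O. Osmanov, D. Dvinskikh. The complexity of convex optimization with mismatched
geometry. arXiv:2609.32910 (2026).

\bibitem{MOSZ} A. Marsden, L. O'Carroll, A. Sidford, C. Zhang. Isotropic noise in
stochastic and quantum convex optimization. arXiv:2510.20745 (2025).

\bibitem{NJLS} A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic
approximation approach to stochastic programming. SIAM J. Optim. 19 (2009).

\bibitem{NOR} A. Nemirovski, S. Onn, U. G. Rothblum. Accuracy certificates for
computational problems with convex structure. Math. Oper. Res. 35 (2010).

\bibitem{NY} A. Nemirovski, D. Yudin. Problem Complexity and Method Efficiency in
Optimization. Wiley (1983).

\bibitem{PKL} V. H. de la Pe\~na, M. J. Klass, T. L. Lai. Self-normalized
processes: exponential inequalities, moment bounds and iterated logarithm laws.
Ann. Probab. 32 (2004).

\bibitem{Pinelis} I. Pinelis. Optimum bounds for the distributions of martingales
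in Banach spaces. Ann. Probab. 22 (1994).

\bibitem{Sellke} M. Sellke. Chasing convex bodies optimally. SODA (2020).

\bibitem{SZ} A. Sidford, C. Zhang. Quantum speedups for stochastic optimization.
NeurIPS (2023).

\bibitem{Tropp} J. A. Tropp. User-friendly tail bounds for sums of random
matrices. Found. Comput. Math. 12 (2012).

\end{thebibliography}

\end{document}
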